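# Minimax-Optimal Sub-optimality Bounds for Generative Auto-bidding Beyond the Offline Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative auto-bidding trains a planner on logged bidding trajectories. AIGB-Pearl (Mou et al., 2026) improves this planner by maximizing the score of a learned evaluator under KL and Lipschitz constraints. However, its sub-optimality bound grows with the horizon $T$ and does not vanish with the evaluator's error $\delta_D$. We strengthen it in two steps. First, for the same algorithm and hypotheses, we prove a smaller bound that is attained with equality. Second, we project the evaluator onto the value functions that second-price auctions can produce. If the logging policy randomizes how it splits budget between pairs of time steps, the gap to the best covered plan then vanishes with $\delta_D$, even when that plan lies outside the support of the data. We determine the minimax dependence on $\delta_D$, the horizon and all coverage parameters, up to an absolute constant. For logs produced by budget-feedback pacing, the rate is $\min\{R,\sqrt{R\delta_D}+T^{3/2}\delta_D\}$, where $R$ bounds the return on investment. Without the projection, the gap can be of order $R$ at $\delta_D=0$ for every choice of hyper-parameters.

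## 1 Introduction

An auto-bidder decides how an advertiser's budget is spent over an episode (He et al., 2021). Since experiments on a live system are costly, it is usually trained offline. AI-generated bidding (AIGB) fits a generative model of trajectories conditioned on their quality, and then requests a quality above the best one in the data (Guo et al., 2024).

Mou et al. (2026) add a learned evaluator to this scheme. Their method, AIGB-Pearl, maximizes the evaluator's score while keeping the planner close to the data. Their main theorem bounds the gap to the optimal planner and is, to our knowledge, the strongest existing guarantee for this objective. However, it has two limitations: (i) three of its four terms carry a factor $\sqrt T$ and persist even for a perfect evaluator; (ii) it measures coverage by a KL divergence between whole trajectories, which is infinite when the optimal plan lies outside the data.

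This leads to a question: *how accurate must an evaluator be on the logged trajectories for score maximization to find an optimal plan that the log never visits?*

Our answer uses the fact that trajectory quality is a sum of one-dimensional value curves. Moving budget between two time steps compares their curves, and such comparisons can be chained across the episode. The difficulty is that only the error of the total is controlled, and only in mean absolute value. Moreover, pacing makes the logged costs dependent, so errors at different steps can cancel.

We make four contributions: (i) a sharp form of the AIGB-Pearl bound with no new assumption (Theorem 1); (ii) an inequality that converts average evaluator error on the log into uniform control outside it (Theorem 2); (iii) a sub-optimality bound that vanishes with the evaluator error (Theorem 3); (iv) a matching lower bound, and a proof that the unprojected objective has no such guarantee (Theorems 4 and 5).

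## 2 Preliminaries

### 2.1 Problem Statement

We use the market model in the proofs of Mou et al. (2026). One advertiser faces a fixed set of second-price auctions in each of $T\ge2$ steps and bids a step-dependent multiple of each impression's value. Every impression has return on investment (ROI) at most $R$, their $R_m$. Costs and rewards are divided by the budget. A trajectory is identified with its cost vector in
$$\mathcal T=\Big\{\tau=(c_1,\dots,c_T):\ c_t\ge0,\ \textstyle\sum_t c_t\le1\Big\}.$$

Raising the multiplier buys impressions in decreasing order of ROI. We interpolate linearly between attainable costs and keep the reward constant once a step's impressions run out. The trajectory quality $y(\tau)$, its total reward, then belongs to
$$\mathcal F=\Big\{\tau\mapsto\textstyle\sum_t f_t(c_t):\ f_t \text{ concave, nondecreasing and $R$-Lipschitz on } [0,1],\ f_t(0)=0\Big\}.$$
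Conversely, every piecewise linear member of $\mathcal F$ with positive slopes comes from such a market, with one impression per piece. Every $y\in\mathcal F$ satisfies
$$0\le y\le R,\qquad y(\tau')-y(\tau)\le R\|(\tau'-\tau)_+\|_1\le\sqrt T R\|\tau'-\tau\|_2. \tag{1}$$

Let $p_D$ be the law of a logged trajectory and $p_D(\cdot|z)$ its conditional law given $y(\tau)=z$. We write $y_l$, $\bar y$ and $y_m>0$ for the essential infimum, mean and essential supremum of the logged quality. The symbol $\mathbb E_z$ denotes expectation over that quality.

### 2.2 Generative Auto-bidding Methods

Fix $\epsilon>0$ and $y^*=(1+\epsilon)y_m$. A planner is a probability kernel $p_\theta(\cdot|z)$ from $[0,y^*]$ to $\mathcal T$. A planner class is *unrestricted* if it contains all such kernels. Write $\mathbb E_\theta$ for expectation under $p_\theta(\cdot|y^*)$, and let $\theta^*$ maximize $J(\theta)=\mathbb E_\theta\,y$ over the class.

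An evaluator is a function $\hat y$ with $\mathbb E_{p_D}|y-\hat y|\le\delta_D$. AIGB-Pearl returns a solution $\hat\theta$ of
$$\max_\theta\ \mathbb E_\theta\,\hat y\quad\text{s.t.}\quad \mathbb E_z D_{\rm KL}\big(p_D(\cdot|z)\,\|\,p_\theta(\cdot|z)\big)\le\delta_K,\quad \mathcal W_1\big(p_\theta(\cdot|z),p_\theta(\cdot|z')\big)\le L_p|z-z'|\ \ \forall z,z', \tag{2}$$
where $\mathcal W_1$ is the Euclidean 1-Wasserstein distance. A planner satisfying both constraints is *feasible*. As in that work, maximizers are assumed to exist.

Put $\delta_M=\mathbb E_zD_{\rm KL}(p_D(\cdot|z)\,\|\,p_{\theta^*}(\cdot|y^*))$. Theorem 3 of Mou et al. (2026) states that, if $\hat y$ is $k\sqrt TR$-Lipschitz, then
$$J(\theta^*)-J(\hat\theta)\le2\delta_D+(1+2k)\sqrt TR\Big[\sqrt{\delta_M}+\sqrt{\delta_K}+(1+\epsilon)y_mL_p\Big]. \tag{3}$$

## 3 Method

Section 3.1 sharpens Eq. 3 under its own hypotheses. Section 3.2 introduces the projected evaluator and states our main bound. Section 3.3 treats finite datasets.

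### 3.1 A Sharp Bound for KL-Lipschitz-Constrained Score Maximization

The law $p_D(\cdot|z)$ is concentrated on one level set of $y$. A KL bound therefore controls quality directly, with no need to pass through a distance between trajectories.

**Theorem 1 (Sharp Bound for AIGB-Pearl).** *For every planner class and every feasible $\theta$, in particular for $\theta=\hat\theta$,*
$$J(\theta^*)-J(\theta)\le(R-y_l)(1-e^{-\delta_M})+y_m(1-e^{-\delta_K})+\sqrt TRL_p\,(y^*-\bar y). \tag{4}$$
*For all $T$, all $0<y_m<R$, all finite $\delta_M,\delta_K$, and all $\epsilon,L_p$ with $\sqrt TRL_p\epsilon\le e^{-\delta_K}$, there is an instance with $\delta_D=0$ and $k=1$ in which a solution of Eq. 2 attains equality.*

See Appendix B.1 for the proof. Since $1-e^{-x}\le\min\{x,\sqrt x\}$, Eq. 4 improves Eq. 3 term by term. The two divergence terms lose the factor $(1+2k)\sqrt T$ and become linear near zero. The last term loses the factor $1+2k$, and $(1+\epsilon)y_m$ is reduced to $y^*-\bar y$. The term $2\delta_D$ disappears.

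**Remark 1.** *Mou et al. choose $L_p$ at least as large as the Lipschitz constant of $z\mapsto p_D(\cdot|z)$. With this choice, if the logged quality is not constant, the right side of Eq. 3 is at least $J(\theta^*)$. Also, for an unrestricted class, $\delta_M=\infty$ unless almost every logged trajectory is already optimal. Both facts are proved in Appendix B.1. Certifying improvement beyond the dataset therefore needs a different measure of coverage.*

### 3.2 Score Maximization with a Projected Evaluator

**The idea** is to ask the log to cover exchanges of budget between pairs of steps. Fix windows $I_t=[l_t,l_t+w]\subseteq[0,1]$ with total width $W=Tw$. Costs are typically of order $1/T$, so the main case is $W\asymp1$. The *covered plans* are
$$\mathcal P=\Big\{\tau\in\textstyle\prod_tI_t:\ \sum_tc_t=1\Big\},$$
and we assume $\mathcal P\ne\emptyset$. The log may leave the windows, and its support need not contain $\mathcal P$.

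**Definition 1 (Exchange Coverage).** Let $0<\chi\le\alpha$. The log is *$(\alpha,\chi)$-covered* if $\tau\sim p_D$ can be coupled with a random, possibly empty, matching $M$ of $\{1,\dots,T\}$ so that, for some symmetric weights $a_{ij}\ge0$:

- **(C1)** Given $M$, the unmatched costs and the sums of the matched pairs, the matched pairs are independent. Each is uniform on the segment of $I_i\times I_j$ with its given sum.
- **(C2)** The measure $\Pr(\{i,j\}\in M,\ (c_i,c_j)\in\cdot\,)$ is at least $a_{ij}$ times the uniform law on $I_i\times I_j$.
- **(C3)** $\sum_{j\ne i}a_{ij}\ge\alpha$ for every $i$, and $\sum_{i\in A,\,j\notin A}a_{ij}\ge\chi|A|$ whenever $|A|\le T/2$.

Thus $\alpha$ measures how often a step takes part in an exchange, and $\chi$ is the edge expansion of the graph of exchanges. The matching is used only in the analysis and need not be observed. Appendix B.2 verifies the condition for two families of logging policies.

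**Proposition 1 (Covered Logs).**

*(a) Open-loop logging. Suppose the costs are drawn independently and uniformly from the windows, and are logged unchanged whenever their sum is at most 1. If the window midpoints sum to at most $1-w$, the log is $(1/4,1/4)$-covered.*

*(b) Feedback logging. Suppose the law of $c_t$ given the past depends only on $t$, the remaining budget and the last $m\ge0$ costs. Suppose also that, for each $t<T$, $p_D\ge\kappa Q_t$ for a probability law $Q_t$ under which $(c_t,c_{t+1})$ is uniform on $I_t\times I_{t+1}$ and is independent of the other costs given its sum. Then the log is $(\alpha,2\alpha/T)$-covered with $\alpha=\kappa/(m+2)$.*

The rate in all remaining results is
$$\Phi(\delta)=\min\bigg\{RW,\ \ \underbrace{\sqrt{\frac{RW\delta}{\alpha}}}_{\Phi_1(\delta)}+\underbrace{\Big(\frac{RWT\delta^2}{\alpha^2}\Big)^{1/3}}_{\Phi_2(\delta)}+\underbrace{\frac{\sqrt T\,\delta}{\chi}}_{\Phi_3(\delta)}\bigg\}. \tag{5}$$
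The term $\Phi_1$ accounts for errors on narrow cost ranges that the log seldom visits. The term $\Phi_2$ accounts for cancellation among such errors within a trajectory. The term $\Phi_3$ accounts for errors in relative ROI between groups of steps that seldom exchange budget.

**Theorem 2 (Evaluator Bias Beyond the Dataset).** *Let the log be $(\alpha,\chi)$-covered. If $y,f\in\mathcal F$ and $\mathbb E_{p_D}|y-f|\le\eta$, then*
$$\max_{\mathcal P}(y-f)-\min_{\mathcal P}(y-f)\le500\,\Phi(\eta).$$

The proof is in Appendix B.3. To apply it to an arbitrary evaluator $\hat y$, define the *projected evaluator* $\tilde y$ by
$$\hat f\in\arg\min_{f\in\mathcal F}\mathbb E_{p_D}|f-\hat y|,\qquad \tilde y(\tau)=\max_{\tau'\in\mathcal P}\big\{\hat f(\tau')-R\|(\tau'-\tau)_+\|_1\big\}. \tag{6}$$
The minimizer exists because $\mathcal F$ is compact in the uniform norm. The second formula agrees with $\hat f$ on $\mathcal P$ and extends it pessimistically elsewhere. Let $\tilde\theta$ solve Eq. 2 with $\tilde y$ in place of $\hat y$. The constraints are unchanged, so $\tilde\theta$ also satisfies Eq. 4, whether or not the log is covered.

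#### 3.2.1 Sub-optimality Gap Bound

Let $\tau_{\mathcal P}$ maximize $y$ on $\mathcal P$, and put $\Delta_{\mathcal P}=\max_{\mathcal T}y-y(\tau_{\mathcal P})$. This quantity is zero if some optimal plan spends the whole budget and has each cost in its window.

**Theorem 3 (Sub-optimality Gap Bound).** *Let the log be $(\alpha,\chi)$-covered, and let $\hat y$ be any evaluator with $\mathbb E_{p_D}|y-\hat y|\le\delta_D$.*

*(a) For every planner class and every feasible $\theta$,*
$$J(\theta)-J(\tilde\theta)\le1000\,\Phi(\delta_D)+R\,\mathbb E_\theta\min_{\tau'\in\mathcal P}\|\tau-\tau'\|_1.$$

*(b) For an unrestricted class,*
$$J(\theta^*)-J(\tilde\theta)\le1000\,\Phi(\delta_D)+\Delta_{\mathcal P}+R\Big[1-\frac{\epsilon y_mL_p}{d}\Big]_+. \tag{7}$$
*Here $d>0$ is any upper bound on $\mathbb E_{\tau\sim p_{\tilde\theta}(\cdot|y_m)}\|\tau-\tau_{\mathcal P}\|_2$. The diameter $d=\sqrt2$ of $\mathcal T$ is always valid.*

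See Appendix B.4 for the proof.

**Theoretical Result Analysis.** Eq. 7 contains none of $\delta_M$, $\delta_K$ and $k$. Its last term decreases with the exploration radius $\epsilon y_mL_p$, whereas Eq. 3 increases with it. When an optimal plan is covered and the radius is at least $d$, only $1000\,\Phi(\delta_D)$ remains. Its leading term as $\delta_D\to0$ is $\Phi_1$, which has no explicit dependence on the horizon. For constant $W$, $\kappa$ and $m$, Proposition 1 gives the following orders.

| Logging policy | $\alpha$ | $\chi$ | Gap, capped at $R$ |
|---|---|---|---|
| Open-loop | $1$ | $1$ | $\sqrt{R\delta_D}+(RT\delta_D^2)^{1/3}$ |
| Budget feedback | $1$ | $1/T$ | $\sqrt{R\delta_D}+T^{3/2}\delta_D$ |

The first row uses $\sqrt T\delta\le(RT\delta^2)^{1/3}$ for $\sqrt T\delta\le R$. The second uses $(RT\delta^2)^{1/3}\le\max\{\sqrt{R\delta},T\delta\}$.

### 3.3 Practical Algorithm Design

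With $n$ logged trajectories, the procedure is as follows.

1. Train any evaluator $\hat y$. No Lipschitz penalty is required.
2. Compute $\hat f$ in Eq. 6 with the sample mean in place of $\mathbb E_{p_D}$. This is a linear program with $O(nT)$ variables and constraints, in the absolute residuals and the values of each $f_t$ at $0$, $1$ and the logged costs.
3. Solve Eq. 2 with the score $\tilde y$. Evaluating $\tilde y$ is also a linear program.

**Corollary 1 (Finite Datasets).** *Draw $n$ independent trajectories from an $(\alpha,\chi)$-covered log, and let $\hat y$ have mean absolute error at most $\delta_D$ on this sample. With probability at least $1-\gamma$, Theorem 3 holds for the procedure above with $\delta_D$ replaced by*
$$\delta_D+\frac{R\big(\sqrt T+\sqrt{\log(1/\gamma)}\big)}{2\sqrt n}.$$

The evaluator and the constraints may be built from the same sample. The proof is in Appendix B.5.

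## 4 Tightness Examination

We examine two research questions (**RQ**s): (1) Can any other use of the evaluator improve on $\Phi$? (2) Could the unprojected objective achieve the same guarantee with suitable hyper-parameters?

### 4.1 Setup

Throughout this section, $T$ is a multiple of 8 and $I_t=[1/T-w/2,\,1/T+w/2]$. We use one concrete feedback log, the *jittered pacing log*. It has $w=1/(2T)$ and cumulative costs
$$c_1+\dots+c_t=t/T+wX_t,\qquad X_0=X_T=0,\quad X_1,\dots,X_{T-1}\text{ independent and uniform on }[-1,1]. \tag{8}$$
This log always exhausts the budget and stays within $1/(2T)$ of uniform pacing. It satisfies Proposition 1(b) with $m=0$ and $\kappa=1/8$ (Appendix B.2).

### 4.2 Minimax Lower Bound

**To answer RQ(1):** call a *planning rule* any map from $(p_D,\hat y)$ to a distribution $q$ on $\mathcal T$. It may know $R$, $\delta_D$, the windows and the coverage parameters, but it learns about $y$ only through the evaluator.

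**Theorem 4 (Lower Bound).** *Let $\delta_D>0$, $0<W\le2$ and $0<\chi\le\alpha\le1/3$. There are an $(\alpha,\chi)$-covered log and an evaluator $\hat y\in\mathcal F$ with the following property. For every planning rule, some $y\in\mathcal F$ with $\mathbb E_{p_D}|y-\hat y|\le\delta_D$ and $\Delta_{\mathcal P}=0$ satisfies*
$$\max_{\mathcal T}y-\mathbb E_q\,y\ \ge\ \Phi(\delta_D)/96.$$
*For the jittered pacing log, the same statement holds with right side $\min\{R,\sqrt{R\delta_D}+T^{3/2}\delta_D\}/128$.*

See Appendix B.6 for the proof. Maximizing $\tilde y$ with inactive constraints is a planning rule. Theorems 3 and 4 therefore determine the minimax gap up to an absolute constant, jointly in $\delta_D,R,T,W,\alpha$ and $\chi$.

### 4.3 Ablation of the Projection

**To answer RQ(2):** we remove the projection and keep all other ingredients.

**Theorem 5 (Separation).** *Take the jittered pacing log and an unrestricted planner class. There are a market with $\Delta_{\mathcal P}=0$ and a $\sqrt TR$-Lipschitz evaluator with $\delta_D=0$ such that:*

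- *every trajectory in the support of the log is at least $R/64$ below the optimum;*
- *for all $\delta_K$, $L_p$ and $\epsilon$, every solution of Eq. 2 has $J(\theta^*)-J(\hat\theta)\ge R/64$;*
- *after projecting the same evaluator, every solution has $J(\tilde\theta)=J(\theta^*)$ whenever $\epsilon y_mL_p\ge\sqrt2$.*

The proof is in Appendix B.7.

## 5 Conclusions

We have sharpened the sub-optimality bound of AIGB-Pearl under its original hypotheses. We have also shown that projecting the evaluator gives a minimax-optimal guarantee beyond the support of the data. The second result requires exchange coverage on known windows, and its constants are not optimized. Like the bound they improve, our results concern planned trajectories in a fixed market. We report no experiments, and we leave market randomness and controller error open.

## Appendix A. Related Works

### A.1 Generative Auto-bidding Methods

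The closest work is Mou et al. (2026), from which we take the model, the objective in Eq. 2 and the Euclidean Lipschitz bound in Eq. 1. Yao et al. (2026) study how iterated diffusion planners leave a narrow support, under a spherical return model and an alignment assumption. Yang et al. (2026) model response curves and bound the loss from using a single multiplier. Outside advertising, guarantees for return-conditioned or reward-guided generation are given by Brandfonbrener et al. (2022), Yuan et al. (2023) and Uehara et al. (2024). Fluri et al. (2024) show that small reward error need not give small regret. Theorem 5 establishes this phenomenon for Eq. 2.

### A.2 Extrapolation with Additive Structure

That additive structure permits extrapolation is known. Dong and Ma (2023) prove it for prediction under marginal overlap and a nondegeneracy condition. Kuba et al. (2024) use it for offline optimization, assuming bounded marginal density ratios and controlled correlations. Here the comparator is a point mass, so those ratios are infinite. Also, a log that exhausts its budget has $\operatorname{Var}(\sum_tc_t)=0$, so the error of a sum does not control its components.

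Jia et al. (2025) transfer trajectory-level error between policies under state-action concentrability; see also Ren and Xie (2026). With the remaining budget in the state, that coefficient is infinite in Theorem 5. Our contribution in this direction is the exchange condition and its sharp rate, Eq. 5.

Several proof ideas are classical. Lemma 2 is an averaged stability statement for the Cauchy equation, in the spirit of Hyers (1941) and Blum et al. (1993). The extensions in Eq. 6 and Appendix B.7 follow McShane (1934). We also use the level-set argument for edge expansion (Chung, 1997) and the two-point method (Tsybakov, 2008).

## Appendix B. Theoretical Proofs

### B.1 Proof of Theorem 1 and Remark 1

**Upper bound.** For almost every $z$, the law $p_D(\cdot|z)$ is concentrated on $\{y=z\}$. Let $q$ be any law on $\mathcal T$ and $K=D_{\rm KL}(p_D(\cdot|z)\|q)$. Data processing, applied to the indicator of this level set, gives $q(y=z)\ge e^{-K}$. Since $0\le y\le R$,
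$$z-z(1-e^{-K})\le\mathbb E_q\,y\le z+(R-z)(1-e^{-K}). \tag{9}$$

Apply the right inequality to $q=p_{\theta^*}(\cdot|y^*)$. Use $z\ge y_l$, average over $z$, and use the concavity of $1-e^{-x}$. This gives
$$J(\theta^*)\le\bar y+(R-y_l)(1-e^{-\delta_M}). \tag{10}$$

For feasible $\theta$, Eq. 1 and the Lipschitz constraint give $J(\theta)\ge\mathbb E_{p_\theta(\cdot|z)}y-\sqrt TRL_p(y^*-z)$. Apply the left inequality of Eq. 9 to $q=p_\theta(\cdot|z)$, use $z\le y_m$, and average in the same way:
$$J(\theta)\ge\bar y-y_m(1-e^{-\delta_K})-\sqrt TRL_p(y^*-\bar y).$$
Subtracting this from Eq. 10 proves Eq. 4.

**Equality.** Let $y(\tau)=R\sum_tc_t$, and let $\nu_z$ be the point mass at $\frac z{RT}(1,\dots,1)$. This point has quality $z$, and $\mathcal W_1(\nu_z,\nu_{z'})=|z-z'|/(\sqrt TR)$. Take $p_D=\nu_{y_m}$ and $\hat y=2y_m-y$, so that $\delta_D=0$ and $k=1$. Let the class consist of
$$p_{\theta_1}(\cdot|z)=e^{-\delta_M}\nu_{y_m}+(1-e^{-\delta_M})\nu_R,\qquad p_{\theta_0}(\cdot|z)=e^{-\delta_K}\nu_{v(z)}+(1-e^{-\delta_K})\nu_0,$$
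where $v(z)=y_m-e^{\delta_K}\sqrt TRL_p(z-y_m)_+$. The condition on $\epsilon L_p$ ensures $v\ge0$ on $[0,y^*]$.

The planner $\theta_0$ has divergence $\delta_K$ and is $L_p$-Lipschitz, so it is feasible. The divergence from $p_D$ to $p_{\theta_1}(\cdot|y^*)$ is $\delta_M$. Moreover,
$$J(\theta_1)=y_m+(R-y_m)(1-e^{-\delta_M}),\qquad J(\theta_0)=e^{-\delta_K}y_m-\sqrt TRL_p\epsilon y_m.$$
The score equals $2y_m-J$. Hence $\theta_1$ maximizes $J$, $\theta_0$ solves Eq. 2, and Eq. 4 is an equality.

**Remark 1.** By Eq. 1, two logged qualities satisfy $|z-z'|\le\sqrt TR\,\mathcal W_1(p_D(\cdot|z),p_D(\cdot|z'))$. The stated choice of $L_p$ thus forces $\sqrt TRL_p\ge1$. The right side of Eq. 3 is then at least $R\sqrt{\delta_M}+y_m$, which is at least $J(\theta^*)$ by Eq. 10.

For an unrestricted class, $p_{\theta^*}(\cdot|y^*)$ is concentrated on maximizers of $y$. It gives mass zero to every lower level set, so the corresponding divergences are infinite. ∎

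### B.2 Proof of Proposition 1

**(a)** Independently of the draws, choose a uniformly random matching of size $\lfloor T/2\rfloor$. Let $M$ be this matching if the draws sum to at most 1, and let $M$ be empty otherwise. That event is determined by the pair sums and the unmatched draws, so (C1) holds.

A given pair is chosen with probability at least $1/T$. Its sum exceeds the sum of its two midpoints by at most $w$. Independently, with probability at least $1/2$, the other draws sum to at most the sum of their midpoints. Hence (C2) holds with $a_{ij}=1/(2T)$, and (C3) holds with $\alpha=\chi=1/4$.

**(b)** The cumulative costs $S_t=c_1+\dots+c_t$ form a Markov chain of order $m+1$. Independently choose a uniform residue modulo $m+2$, and let $N$ be the set of $t\in\{1,\dots,T-1\}$ with that residue. Condition on $N$ and put $H=(S_r)_{r\notin N}$. Successive elements of $N$ are separated by $m+1$ entries of $H$, so the variables $(S_t)_{t\in N}$ are independent given $H$.

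For $t\in N$, let $\pi_t$ be the density of the $(H,S_t)$-marginal of $\kappa Q_t$ with respect to that of $p_D$. Then $\pi_t\le1$. Using independent coins, mark each $t\in N$ with probability $\pi_t(H,S_t)$. Let $M$ consist of the pairs $\{t,t+1\}$ with $t$ marked. These pairs are disjoint.

Given $H$, the couples $(S_t,\text{mark of }t)$ are independent. On the event that $t$ is marked, $(H,S_t)$ is distributed according to $\kappa Q_t$. Under $Q_t$, the pair $(c_t,c_{t+1})$ is uniform on its segment given $H$, because $H$ is a function of the pair's sum and the other costs and determines that sum. This proves (C1).

Averaging over $N$ proves (C2) with $a_{t,t+1}=\kappa/(m+2)$ and all other weights zero. Every nontrivial cut of a path contains an edge, which gives (C3). ∎

**The jittered pacing log.** Its cumulative costs are independent, so $m=0$. Let $\xi=X_t-X_{t-1}$ and $\xi'=X_{t+1}-X_t$. The pair $(c_t,c_{t+1})$ lies in its windows exactly when $|\xi|,|\xi'|\le1/2$.

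For $2\le t\le T-2$, define $Q_t$ by drawing $\xi,\xi',V$ independently and uniformly from $[-1/2,1/2]$ and setting $X_{t-1}=V-(\xi+\xi')/2$. The remaining $X_r$ are drawn independently as in Eq. 8. Then $(X_{t-1},X_t,X_{t+1})$ has density 1 on a subset of $[-1,1]^3$, where its density under $p_D$ is $1/8$. The other costs depend on $(\xi,\xi')$ only through $\xi+\xi'$.

For $t=1$ and $t=T-1$, omit $V$ and use $X_0=0$ or $X_T=0$. The two densities are then 1 and $1/4$. Thus $\kappa=1/8$ works for all $t$.

### B.3 Proof of Theorem 2

Write $g=y-f=\sum_ig_i(c_i)$. Each $g_i$ is $R$-Lipschitz, being a difference of two nondecreasing $R$-Lipschitz functions. Put $U_i=(c_i-l_i)/w$ and $h_i(u)=g_i(l_i+wu)$, so that $h_i$ is $Rw$-Lipschitz on $[0,1]$.

For $s\in[0,2]$, let $K_s=\{u\in[0,1]:s-u\in[0,1]\}$ and let $\ell(s)\le1$ be its length. Note that $\ell$ is the density of the sum of two independent uniform variables on $[0,1]$. Define
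$$z_{ij}(u,u',s)=h_i(u)+h_j(s-u)-h_i(u')-h_j(s-u'),$$
$$E_{ij}(u)=\iint_{\{(u',s):\,u,u'\in K_s\}}|z_{ij}(u,u',s)|\,du'\,ds,\qquad \bar E_{ij}=\int_0^1E_{ij}(u)\,du.$$

We use two lemmas. The first bounds these exchange errors on arbitrary small sets, for all steps simultaneously.

**Lemma 1 (Localized Exchange Errors).** *If $B_1,\dots,B_T\subseteq[0,1]$ are Borel sets of measure at most $\rho$, then*
$$\sum_i\sum_{j\ne i}a_{ij}\int_{B_i}E_{ij}\le4\eta\sqrt{2+T\rho}.$$

*Proof.* Let $\mathcal G$ be the conditioning $\sigma$-field in (C1), and let $\tau'$ be a conditionally independent copy of $\tau$ given $\mathcal G$. For $e=\{i,j\}\in M$, put $s_e=U_i+U_j$ and $Z_e=z_{ij}(U_i,U_i',s_e)$. This does not depend on the order of $i$ and $j$.

Given $\mathcal G$, the $Z_e$ are independent and symmetric, and they sum to $g(\tau)-g(\tau')$. Khintchine's inequality states that $\|x\|_2\le\sqrt2\,\mathbb E|\sum_e\varepsilon_ex_e|$ for independent uniform signs $\varepsilon_e$ (Szarek, 1976). By conditional symmetry,
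$$\mathbb E\|Z\|_2\le\sqrt2\,\mathbb E|g(\tau)-g(\tau')|\le2\sqrt2\,\eta. \tag{11}$$

Define
$$\xi_e=\ell(s_e)\big(\mathbf 1\{U_i\in B_i\}+\mathbf 1\{U_j\in B_j\}\big)\in[0,2],\qquad N_e=4+\sum_{e'\in M\setminus\{e\}}\xi_{e'}^2.$$
Given $\mathcal G$, each of $U_i$ and $U_j$ is uniform on $K_{s_e}$. Hence $\mathbb E[\xi_e^2|\mathcal G]\le2\,\mathbb E[\xi_e|\mathcal G]\le4\rho$. Since $|M|\le T/2$, we get $\mathbb E[N_e|\mathcal G]\le4+2T\rho$.

Because $N_e\ge\|\xi\|_2^2$, the Cauchy–Schwarz inequality gives $\sum_e\xi_e|Z_e|N_e^{-1/2}\le\|Z\|_2$. Given $\mathcal G$, the variable $N_e$ is independent of $(\xi_e,Z_e)$. Jensen's inequality gives $\mathbb E[N_e^{-1/2}|\mathcal G]\ge(4+2T\rho)^{-1/2}$. With Eq. 11, these facts yield
$$\mathbb E\sum_{e\in M}\xi_e|Z_e|\le\sqrt{4+2T\rho}\cdot2\sqrt2\,\eta=4\eta\sqrt{2+T\rho}. \tag{12}$$

Finally, on the event $e\in M$,
$$\mathbb E\big[\ell(s_e)\mathbf 1\{U_i\in B_i\}|Z_e|\ \big|\ \mathcal G\big]=\frac1{\ell(s_e)}\int_{B_i\cap K_{s_e}}\int_{K_{s_e}}|z_{ij}(u,u',s_e)|\,du'\,du,$$
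where the right side is read as zero if $\ell(s_e)=0$. By (C2), the distribution of $s_e$ on this event dominates $a_{ij}\ell(s)\,ds$. The ordered pair $(i,j)$ therefore contributes at least $a_{ij}\int_{B_i}E_{ij}$ to the left side of Eq. 12. ∎

The second lemma shows that small exchange errors force both functions to be nearly linear with a common slope. Define
$$\lambda_i=16\int_0^{1/2}\!\!\int_0^{1/2}\big(h_i(v+x)-h_i(v)\big)\,dv\,dx,\qquad r_i(u)=h_i(u)-\lambda_iu.$$
Then $|\lambda_i|\le Rw$, so $r_i$ is $2Rw$-Lipschitz.

**Lemma 2 (Approximate Linearity).** *For $i\ne j$, $|\lambda_i-\lambda_j|\le32\bar E_{ij}$. If $u,u'$ both lie in $[0,1/2]$ or both lie in $[1/2,1]$, then*
$$|r_i(u)-r_i(u')|\le8E_{ij}(u)+8E_{ij}(u')+32\bar E_{ij}.$$

*Proof.* Let $\psi(x)=2\int_0^{1/2}(h_j(v+x)-h_j(v))\,dv$, so that $\lambda_j=8\int_0^{1/2}\psi$. Fix one half of $[0,1]$, with $\sigma=1$ for the lower half and $\sigma=-1$ for the upper half. For $u$ in that half and $x\in[0,1/2]$, put
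$$\zeta(u,x)=\sigma\big(h_i(u+\sigma x)-h_i(u)\big)-\psi(x).$$

For $v\in[0,1/2]$, the quantity $\sigma(h_i(u+\sigma x)-h_i(u))-(h_j(v+x)-h_j(v))$ equals $-z_{ij}(u,u+x,u+v+x)$ if $\sigma=1$. It equals $z_{ij}(u,u-x,u+v)$ if $\sigma=-1$. In both cases the map $(x,v)\mapsto(u',s)$ is injective, preserves area, and takes values in the domain defining $E_{ij}(u)$. Averaging over $v$ gives
$$\int_0^{1/2}|\zeta(u,x)|\,dx\le2E_{ij}(u). \tag{13}$$
On the lower half, $\lambda_i-\lambda_j=16\int_0^{1/2}\int_0^{1/2}\zeta(u,x)\,dx\,du$. Eq. 13 therefore proves the first claim.

For the second claim, define on the chosen half
$$\bar h(u)=\int_0^{1/2}(4-8x)\,h_i(u+\sigma x)\,dx.$$
The weight $4-8x$ lies in $[0,4]$ and integrates to 1. Thus $\bar h(u)-h_i(u)=\sigma\int_0^{1/2}(4-8x)(\psi(x)+\zeta(u,x))\,dx$. By Eq. 13, this is within $8E_{ij}(u)$ of a constant independent of $u$.

Differentiating and integrating by parts in $x$ gives
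$$\bar h'(u)=8\sigma\int_0^{1/2}\big(h_i(u+\sigma x)-h_i(u)\big)\,dx=\lambda_j+8\int_0^{1/2}\zeta(u,x)\,dx.$$
Hence $|\bar h'(u)-\lambda_j|\le16E_{ij}(u)$. Combining the two estimates,
$$|h_i(u)-h_i(u')-\lambda_j(u-u')|\le8E_{ij}(u)+8E_{ij}(u')+16\bar E_{ij}.$$
Since $|u-u'|\le1/2$, replacing $\lambda_j$ by $\lambda_i$ costs at most a further $16\bar E_{ij}$. ∎

We now prove Theorem 2. Write $\operatorname{osc}$ for maximum minus minimum, and let $\bar\lambda$ be a median of the $\lambda_i$. The sum $\sum_iU_i$ is constant on $\mathcal P$, so
$$\operatorname{osc}_{\mathcal P}g\le\sum_i\operatorname{osc}_{[0,1]}r_i+\sum_i|\lambda_i-\bar\lambda|. \tag{14}$$

**(1) Nonlinear part.** Fix $\rho\in(0,1/2]$. For each $i$, take the half of $[0,1]$ on which $r_i$ has the larger oscillation. That oscillation is at least $\frac12\operatorname{osc}_{[0,1]}r_i$. Within this half, choose intervals $B_i$ and $B_i'$ of length $\rho$ that contain a maximizer and a minimizer of $r_i$ on the half, respectively.

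The average of $r_i$ over each interval is within $Rw\rho$ of the corresponding extreme value. Averaging Lemma 2 over $B_i\times B_i'$ gives, for every $j\ne i$,
$$\operatorname{osc}_{[0,1]}r_i\le4Rw\rho+\frac{16}\rho\Big(\int_{B_i}E_{ij}+\int_{B_i'}E_{ij}\Big)+64\bar E_{ij}.$$
Average over $j$ with weights $a_{ij}/\sum_{j'\ne i}a_{ij'}\le a_{ij}/\alpha$, and sum over $i$. Apply Lemma 1 to $(B_i)$, to $(B_i')$ and to the full intervals. We obtain
$$\sum_i\operatorname{osc}_{[0,1]}r_i\le4RW\rho+\frac{128\,\eta\sqrt{2+T\rho}}{\alpha\rho}+\frac{256\,\eta\sqrt{2+T}}\alpha. \tag{15}$$

**(2) Linear part.** The sets $\{i:\lambda_i>x\}$ for $x>\bar\lambda$ and $\{i:\lambda_i<x\}$ for $x<\bar\lambda$ have size at most $T/2$. Apply (C3) to them and integrate over $x$. Together with Lemmas 2 and 1, this gives
$$\chi\sum_i|\lambda_i-\bar\lambda|\le\sum_{i<j}a_{ij}|\lambda_i-\lambda_j|\le16\sum_i\sum_{j\ne i}a_{ij}\bar E_{ij}\le64\,\eta\sqrt{2+T}. \tag{16}$$

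**(3) Choice of scale.** Combine Eqs. 14–16, using $\chi\le\alpha$ and $2+T\le2T$. With $\Phi_1,\Phi_2,\Phi_3$ evaluated at $\eta$,
$$\operatorname{osc}_{\mathcal P}g\le4RW\rho+128\sqrt2\,\frac{\eta}{\alpha\rho}+128\,\frac{\eta\sqrt T}{\alpha\sqrt\rho}+320\sqrt2\,\Phi_3.$$
The Lipschitz property also gives $\operatorname{osc}_{\mathcal P}g\le RW$.

If $\eta=0$, let $\rho\to0$. Otherwise set $\rho=(\Phi_1+\Phi_2)/(RW)$. If $\rho>1/2$, then $\operatorname{osc}_{\mathcal P}g\le RW\le2(\Phi_1+\Phi_2)$. If $\rho\le1/2$, then $\eta/(\alpha\rho)\le\Phi_1$ and $\eta\sqrt T/(\alpha\sqrt\rho)\le\Phi_2$, so
$$\operatorname{osc}_{\mathcal P}g\le186\,\Phi_1+132\,\Phi_2+453\,\Phi_3.$$
In all cases, $\operatorname{osc}_{\mathcal P}g\le500\,\Phi(\eta)$. ∎

### B.4 Proof of Theorem 3

Since $y\in\mathcal F$, the projection satisfies $\mathbb E_{p_D}|\hat f-\hat y|\le\delta_D$. Hence $g=y-\hat f$ has $\mathbb E_{p_D}|g|\le2\delta_D$. Theorem 2 and the inequality $\Phi(2\delta)\le2\Phi(\delta)$ give $\operatorname{osc}_{\mathcal P}g\le1000\,\Phi(\delta_D)$.

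Define $y^\circ(\tau)=\max_{\tau'\in\mathcal P}\{y(\tau')-R\|(\tau'-\tau)_+\|_1\}$. Applying Eq. 1 in both directions, and using $\|(\tau'-\tau)_+\|_1\le1$, gives
$$y(\tau)-R\min_{\tau'\in\mathcal P}\|\tau-\tau'\|_1\le y^\circ(\tau)\le y(\tau),\qquad y^\circ(\tau)\ge y(\tau_{\mathcal P})-R. \tag{17}$$
Also, $\min_{\mathcal P}g\le y^\circ-\tilde y\le\max_{\mathcal P}g$ on all of $\mathcal T$. For every feasible $\theta$, the optimality of $\tilde\theta$ therefore gives
$$J(\tilde\theta)\ge\mathbb E_{\tilde\theta}\,\tilde y+\min_{\mathcal P}g\ge\mathbb E_\theta\,\tilde y+\min_{\mathcal P}g\ge\mathbb E_\theta\,y^\circ-1000\,\Phi(\delta_D). \tag{18}$$
Part (a) follows from Eqs. 17 and 18.

For (b), let $b=\min\{1,\epsilon y_mL_p/d\}$, and let $\nu$ be the point mass at $\tau_{\mathcal P}$. Define $\theta$ to agree with $\tilde\theta$ for $z\le y_m$. For $z\in[y_m,y^*]$, set
$$p_\theta(\cdot|z)=(1-b_z)\,p_{\tilde\theta}(\cdot|y_m)+b_z\,\nu,\qquad b_z=b\,\frac{z-y_m}{\epsilon y_m}.$$
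The KL constraint involves only $z\le y_m$, so it still holds. On $[y_m,y^*]$, the Wasserstein distance between two of these laws is at most $|b_z-b_{z'}|\,d\le L_p|z-z'|$. The triangle inequality through $y_m$ handles conditions on opposite sides of $y_m$. Thus $\theta$ is feasible.

By Eq. 17, $\mathbb E_\theta\,y^\circ\ge y(\tau_{\mathcal P})-(1-b)R$. Substituting this in Eq. 18 and using $J(\theta^*)=\max_{\mathcal T}y$ proves Eq. 7. ∎

### B.5 Proof of Corollary 1

Let $\mathbb E_n$ denote the sample mean. As in Appendix B.4, $\mathbb E_n|\hat f-y|\le2\delta_D$. Let $\mathfrak R_n=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(\tau^i)$, with independent uniform signs $\varepsilon_i$.

The functions $|f-y|$ take values in $[0,R]$. The Rademacher generalization bound and the contraction lemma (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7) give, with probability at least $1-\gamma$ and for all $f\in\mathcal F$,
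$$\mathbb E_{p_D}|f-y|\le\mathbb E_n|f-y|+2\mathfrak R_n+R\sqrt{\log(1/\gamma)/(2n)}.$$

Write $f_t(c)=\int_0^1f_t'(x)\mathbf 1\{c>x\}\,dx$, where $0\le f_t'\le R$. Symmetry and repeated use of Cauchy–Schwarz give
$$\mathfrak R_n\le R\sum_t\int_0^1\mathbb E\Big[\frac1n\sum_i\varepsilon_i\mathbf 1\{c_t^i>x\}\Big]_+dx\le\frac R{2\sqrt n}\sum_t\int_0^1\sqrt{\Pr(c_t>x)}\,dx\le\frac R{2\sqrt n}\sum_t\sqrt{\mathbb Ec_t}\le\frac{R\sqrt T}{2\sqrt n}.$$
Thus $\mathbb E_{p_D}|\hat f-y|$ is at most twice the quantity in the corollary. This is the only property of the projection used in Appendix B.4, whose argument applies equally to constraints defined from the sample. ∎

### B.6 Proof of Theorem 4

**Two-point reduction.** Suppose $y_0$ and $y_\pm=y_0\pm g$ belong to $\mathcal F$, that $\mathbb E_{p_D}|g|\le\delta_D$, and that $\max y_\pm=\max y_0+G$. Take $\hat y=y_0$. A planning rule outputs the same $q$ in both markets. The average of its two gaps is $\max y_0+G-\mathbb E_qy_0\ge G$, so one of them is at least $G$.

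We construct two families of such markets. In both we use the following fact. If $\sum_tc_t=1$ and each $c_t$ maximizes $f_t(c)-Rc/2$, then $\tau$ maximizes $\sum_tf_t$ on $\mathcal T$.

**Bump markets.** Fix $\rho\in(0,1]$, and put $r=\rho w/4$, $\mu=R/8$ and $x=c-1/T$. Define continuous functions $f_0$ and $b$ by $f_0(0)=b(0)=0$ and the following slopes.

| | $x<-2r$ | $(-2r,-r)$ | $(-r,r)$ | $(r,2r)$ | $x>2r$ |
|---|---|---|---|---|---|
| $(f_0'-R/2)/\mu$ | $3$ | $2$ | $0$ | $-2$ | $-3$ |
| $b'/\mu$ | $0$ | $-1$ | $1$ | $-1$ | $0$ |

The function $b$ is odd in $x$, vanishes for $|x|\ge\rho w/2$, and satisfies $|b|\le\mu r$. The sum and difference of the rows are $(3,1,1,-3,-3)$ and $(3,3,-1,-1,-3)$. Hence $f_0\pm b$ are concave with slopes in $[R/8,7R/8]$, and $f_0(c)\pm b(c)-Rc/2$ is maximized at $x=\pm r$.

Let $\sigma_t=1$ for $t\le T/2$ and $\sigma_t=-1$ otherwise. Set $y_0=\sum_tf_0(c_t)$ and $g=\sum_t\sigma_tb(c_t)$. The optimum of $y_\pm$ is $c_t=1/T\pm\sigma_tr$, which lies in $\mathcal P$, and
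$$G=T\mu r=RW\rho/32. \tag{19}$$

**Tilt markets.** Now let $f_0(0)=0$, and let $f_0$ have slopes $3R/4$, $R/2$ and $R/4$ below, inside and above the window. Fix $\mu\in(0,R/8]$ and $\sigma\in[-1,1]^T$ with $\sigma_{T+1-t}=-\sigma_t\ne0$. Set $y_0=\sum_tf_0(c_t)$ and $g=\mu\sum_t\sigma_tc_t$. Then $y_\pm\in\mathcal F$. The optimum of $y_\pm$ is $c_t=1/T\pm\operatorname{sgn}(\sigma_t)\,w/2$, which lies in $\mathcal P$, and
$$G=\frac{\mu w}2\sum_t|\sigma_t|. \tag{20}$$

**A log for general $(\alpha,\chi)$.** Use the coordinates $U_t=(c_t-l_t)/w$. To *fill* an ordered group of four steps, draw its first pair uniformly from $[0,1]^2$. Given that this pair has sum $s$, draw the second pair independently and uniformly from the segment with sum $2-s$. Both pairs are marginally uniform on the square, and the group costs exactly $4/T$.

Generate a trajectory as follows, filling different groups independently.

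- With probability $2\chi$, permute the steps uniformly and fill consecutive groups of four in the permuted order.
- With probability $\alpha$, fill the groups $\{1,\dots,4\},\{5,\dots,8\},\dots$.
- Otherwise, set $c_t=1/T$ for all $t$.

Let $M$ consist of the pairs that were drawn. Then (C1) holds. In (C2), the first case gives every pair weight $2\chi/(T-1)$, so every cut with $|A|\le T/2$ has weight at least $\chi|A|$. The second case gives every step degree at least $\alpha$. The log is therefore $(\alpha,\chi)$-covered. Below, $\Phi_1,\Phi_2,\Phi_3$ are evaluated at $\delta_D$.

For the bump markets, $g=0$ in the third case. In the first two cases, each $b(c_t)$ has mean zero and is nonzero with probability at most $\rho$. So the conditional mean of $|g|$ is at most $T\rho\mu r$. Also, given the grouping, the $T/4$ group sums are independent and centered, each with second moment at most $16\rho(\mu r)^2$. So the same mean is at most $2\sqrt{T\rho}\,\mu r$. Since $2\chi+\alpha\le3\alpha$,
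$$\mathbb E_{p_D}|g|\le3\alpha\mu r\min\{T\rho,\,2\sqrt{T\rho}\}\le\alpha RW\min\{\rho^2,\ \rho^{3/2}/\sqrt T\}.$$
For $\rho=\min\{1,\max(\Phi_1,\Phi_2)/(RW)\}$, this is at most $\delta_D$. Eq. 19 gives $G=\min\{RW,\max(\Phi_1,\Phi_2)\}/32$.

For the tilt markets, use the same signs $\sigma_t=\pm1$. In the last two cases each half of the episode costs exactly $1/2$, so $g=0$. In the first case $g=\mu w\sum_t\sigma_t(U_t-1/2)$, which has second moment at most $(\mu w)^2T/3$ by the same grouping. Hence $\mathbb E_{p_D}|g|\le2\chi\mu W/\sqrt T$. For $\mu=\min\{R/8,\Phi_3/(2W)\}$, this is at most $\delta_D$. Eq. 20 gives $G=\min\{RW/16,\Phi_3/4\}$.

The larger of these two values of $G$ is at least $\min\{RW,\max_i\Phi_i\}/32\ge\Phi(\delta_D)/96$.

**The jittered pacing log.** Here $W=1/2$, and each $X_t-X_{t-1}$ has density at most $1/2$. The bump markets thus have $\mathbb E_{p_D}|g|\le T\mu r\rho/2\le R\rho^2$. Choosing $\rho=\min\{1,\sqrt{\delta_D/R}\}$ gives $G=\min\{R,\sqrt{R\delta_D}\}/64$.

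For the tilt markets, take $\sigma_t=(T+1-2t)/T$, so that $\sum_t|\sigma_t|=T/2$. Summation by parts in Eq. 8 gives
$$g=\frac{2\mu w}T\sum_{t=1}^{T-1}X_t,\qquad\text{and hence}\qquad\mathbb E_{p_D}|g|\le\mu T^{-3/2}.$$
Choosing $\mu=\min\{R/8,T^{3/2}\delta_D\}$ gives $G=\mu/8\ge\min\{R,T^{3/2}\delta_D\}/64$. The larger of the two values of $G$ is at least the stated bound. ∎

### B.7 Proof of Theorem 5

Let $y$ be the tilt market $y_+$ with $\mu=R/8$, where $\sigma_t=1$ for $t\le T/2$ and $\sigma_t=-1$ otherwise. It has $\Delta_{\mathcal P}=0$, and Eq. 20 gives $\max y=\max y_0+R/32$.

The support $K$ of the log is an affine image of a cube, so it is compact and convex. On $K$,
$$g=2\mu wX_{T/2}\le R/(8T)\le R/64.$$
Therefore $\max_Ky\le\max_{\mathcal T}y-R/64$, which is the first claim.

Take the evaluator
$$\hat y(\tau)=\max_{\tau'\in K}\big\{y(\tau')-\sqrt TR\|\tau'-\tau\|_2\big\}.$$
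It is $\sqrt TR$-Lipschitz and equals $y$ on $K$ by Eq. 1. Thus $\delta_D=0$.

Let $\Pi$ be the Euclidean projection onto $K$. Applying $\Pi$ to the output of a feasible planner keeps the planner feasible. The Lipschitz constraint is preserved because $\Pi$ is nonexpansive. The KL constraint is preserved by data processing, because $\Pi$ fixes every logged trajectory.

For $\tau\notin K$ and $\tau'\in K$, we have $\|\tau'-\Pi\tau\|_2<\|\tau'-\tau\|_2$, so $\hat y(\Pi\tau)>\hat y(\tau)$. Every solution of Eq. 2 is therefore supported on $K$ under the condition $y^*$. This proves the second claim.

The third claim is Theorem 3(b) with $\delta_D=0$, $\Delta_{\mathcal P}=0$ and $d=\sqrt2$. ∎
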